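\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathsf{T}}

\title{The Minimax Regret of Negotiating over $d$ Issues\\ with Convex Preferences Is $\widetilde\Theta(d\,T^{2/3})$}
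\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A negotiator who learns from acceptances and rejections faces two obstacles: the bid space is large, and the acceptance function is complicated. Existing regret bounds either place this function in a known kernel space or deteriorate exponentially with the number of issues. This paper shows that convexity of the counterpart's preferences is enough. We consider $T$ rounds of bidding over $d$ divisible issues, with a known concave benefit, a known acceptable opening bid, and an arbitrary unknown quasi-concave acceptance probability. This covers every concave utility combined with every distribution of reservation values, with no smoothness or parametric form. We give a polynomial-time algorithm, NegFront, whose regret is $\widetilde O(d\,T^{2/3})$, and a lower bound that matches it in both $d$ and $T$ up to logarithms. Negotiating over $d$ issues thus costs about $d$ times as much as haggling over one price. We also show that $\widetilde\Theta(d^3/\eps^2)$ bids are necessary and sufficient to find, within $\eps$, the best bid that is accepted with a prescribed probability.
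\end{abstract}

\section{Introduction}

Most negotiations concern several issues at once, and the value of a deal comes from trading them against each other. \citet{li2024} formulated the task of learning such trade-offs as a bandit problem. In each round our negotiator proposes a bid $b$, whose benefit $f(b)$ it knows. The counterpart accepts with an unknown probability $a(b)$, and only the answer to the whole bid is observed. The aim is to earn nearly $\max_b f(b)a(b)$ per round. Their algorithm, NegUCB, is analyzed under the assumption that $a$ has bounded norm in a known kernel space, and its regret bound grows with the effective dimension of that space.

A rational counterpart need not fit this assumption. It compares its utility $u(b)$ with a private reservation value and accepts if the utility is at least as large. Learning against such a counterpart is difficult for three reasons. \textbf{Rough acceptance functions}: the function $a$ can have jumps and flat regions, and $fa$ can have arbitrarily many local maxima. \textbf{Large bid spaces}: a general concave utility of $d$ variables cannot be estimated from polynomially many answers, and a grid of bids has exponential size. \textbf{Costly exploration}: the bids that reveal where a good deal lies may be much less profitable than the deal itself. For one issue, the problem is posted pricing, and the optimal regret is $\widetilde\Theta(T^{2/3})$ \citep{kleinberg2003}. For $d$ issues we know of no earlier bound of the form $\mathrm{poly}(d)\,T^{1-c}$ with a constant $c>0$.

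In this paper, the only shape restriction on $a$ is that its superlevel sets are convex, which is the usual economic assumption of convex preferences. The negotiator also knows one acceptable opening bid. We propose \textbf{Neg}otiation along the \textbf{Front}ier (NegFront), which never estimates the counterpart's utility. It draws a tentative bid from a Gaussian distribution and concedes toward an acceptable bid by a log-uniformly random amount. This random concession turns a flat or discontinuous acceptance function into one that rises at a definite rate toward the best bid. NegFront then traces the frontier between benefit and acceptance probability, starting from the generous end. Each solution is the starting point for the next, so the costs of exploration telescope.

The paper has three contributions. First, NegFront has regret $\widetilde O(d\,T^{2/3})$ (Theorem~\ref{thm:upper}). Second, no algorithm improves on this by more than logarithmic factors (Theorem~\ref{thm:lower}), and without convexity or the opening bid, learning takes exponentially many rounds (Proposition~\ref{prop:needed}). Third, the best bid with a prescribed acceptance probability can be found with $\widetilde O(d^3/\eps^2)$ bids, which is again optimal (Theorems~\ref{thm:push} and~\ref{thm:lower}).

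\section{Related Work}

\subsection{Negotiation}

We take the protocol and the objective from \citet{li2024}. Their model allows discrete bids and changing contexts, which ours does not, whereas ours has no kernel assumption. \citet{murthy2024} use accepted and rejected trades to estimate utility gradients. Their counterpart is deterministic, and their goal is approximate Pareto optimality. In posted pricing \citep{kleinberg2003,cesabianchi2019} and contextual pricing with unknown noise \citep{tullii2024}, the learner chooses a single number per round.

A deterministic counterpart with convex preferences is a membership oracle for a convex set. Given an inner ball, one can optimize over such a set with $\widetilde O(d^2)$ queries \citep{grotschel1988,lee2018}. Those results allow wrong answers only at points geometrically close to the boundary. Here answers are unreliable wherever $a$ is close to the target probability, and that region can be large.

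\subsection{Multi-Armed Bandits}

Lipschitz bandits have regret $\widetilde\Theta(T^{(d+1)/(d+2)})$ \citep{kleinberg2008}. For concave rewards, online Newton methods with Gaussian exploration attain $\widetilde O(d^{3/2}\sqrt T)$ \citep{lattimore2023,fokkema2024,bakhtiari2026}. Our reward $fa$ is not even unimodal. Table~\ref{tab:comparison} compares these settings.

Our search routine belongs to the same family as these Newton methods, viewed as exponential weights on quadratics \citep{hoeven2018}. Their analyses use convexity of the loss, which we replace by an integration by parts (Lemma~\ref{lem:drift}). The random concession is related to the radial reformulation of \citet{renegar2016} and to the smoothed logarithm that \citet{lee2016} use for star-convex functions.

Our lower bound builds on \citet{rajaraman2026}, who prove that noisy convex optimization needs $\Omega(d^{5/2}/\eps^2)$ queries for small $\eps$. The hidden tube, the posterior Fisher matrix, and the use of that matrix to bound the chance of entering the tube are their ideas. Quasi-concavity lets us make the function constant outside the tube. With a log-determinant potential, this raises the exponent to $3$. For convex functions, a recent preprint reports an upper bound with an exponent below $3$ \citep{cubic2027}.

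\begin{table}[t]
\centering
\caption{Regret for maximizing $f(b)a(b)$ over $d$ issues, up to logarithmic factors. Here $d_{\rm eff}$ is the effective dimension of the kernel.}
\label{tab:comparison}
\smallskip
\begin{tabular}{lll}
\toprule
Approach & Requirement & Regret\\
\midrule
Posted pricing & $d=1$, $a$ monotone & $T^{2/3}$\\
NegUCB & $a$ in a known kernel space & $d_{\rm eff}\sqrt T$\\
Lipschitz bandits & $fa$ Lipschitz & $T^{(d+1)/(d+2)}$\\
Convex bandits & $fa$ concave & $d^{3/2}\sqrt T$\\
\midrule
\textbf{NegFront} & $a$ quasi-concave, opening bid & $d\,T^{2/3}$ (optimal)\\
\bottomrule
\end{tabular}
\end{table}

\section{Methodology}

Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbb B(z,\rho)$ is a closed ball, and logarithms are natural. All functions are assumed to be Borel measurable. A function is \emph{quasi-concave} if all its superlevel sets are convex. The letters $c$ and $C$ denote positive universal constants, and $C_0$ is a fixed, sufficiently large universal constant.

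\subsection{Negotiation Formulation}

\subsubsection{Negotiation Framework}

The bid set $B\subset\R^d$ is compact and convex, and is scaled to have diameter at most $1$. The benefit function $f:B\to[0,1]$ is concave and known. In round $t$ the negotiator proposes $b_t\in B$ and observes an answer $r_t\in\{0,1\}$. Given the past and $b_t$, the answer is $1$ with probability $a(b_t)$. The negotiator earns $f(b_t)r_t$.

\subsubsection{Acceptance Function}

\begin{assumption}\label{ass:convex}
The unknown function $a:B\to[0,1]$ is quasi-concave.
\end{assumption}

Suppose that the counterpart accepts when $u(b)\ge\xi_t$, where $u$ is quasi-concave and the reservation values $\xi_t$ are i.i.d. Then $a$ is a non-decreasing function of $u$. Hence Assumption~\ref{ass:convex} holds whatever the law of $\xi_t$ is.

\begin{assumption}\label{ass:open}
The negotiator knows an opening bid $b_0$ and numbers $\rho,q_0>0$ such that $\mathbb B(b_0,\rho)\subseteq B$ and $a\ge q_0$ on $\mathbb B(b_0,\rho)$.
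\end{assumption}

The main case is $q_0=1$, where $b_0$ is an offer so generous that it remains acceptable after a small change. The radius $\rho$ will enter only through $\log(1/\rho)$. The benchmark and the regret are
\[
\OPT=\sup_{b\in B}f(b)\min\{a(b),q_0\},\qquad
\Reg(T)=T\cdot\OPT-\E\sum_{t=1}^T f(b_t)r_t .
\]
If $q_0=1$, or if some optimal bid has acceptance probability at most $q_0$, then $\OPT=\sup_b f(b)a(b)$. For $q\le q_0$, including negative $q$, define the \emph{frontier}
\[
V(q)=\sup\{f(b):b\in B,\ a(b)\ge q\}.
\]
It is non-increasing, and $\OPT=\sup_{0\le q\le q_0}qV(q)$.

\subsection{Negotiation along the Frontier}

NegFront has three layers. \textsc{Search} solves an abstract feasibility problem. \textsc{Push} uses it to find one point of the frontier. The outer loop decides which points to refine. All three share an integer parameter $L$ of logarithmic size, and we write
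\[
M=d^3L^{14}.
\]

\subsubsection{Random Concessions}

Let $p:\R^d\times[0,\infty)\to[0,1]$ be an unknown quasi-concave function. A \emph{probe} at $(x,s)$ returns an independent Bernoulli variable with mean $p(x,s)$. In the application, $x$ is a tentative bid and $s$ is the amount conceded toward an acceptable bid $z$. We want a successful probe with a very small concession. Define
\[
F(x)=\frac1{2L}\int_{-L}^{L}p(x,e^\ell)\,d\ell,\qquad
\Delta(x)=\frac{p(x,e^{L})-p(x,e^{1-L})}{2L}.
\]
Thus $F(x)$ is the success probability under a log-uniform concession. The proof of the next lemma shows that $F$ increases at rate at least $\Delta(x)$ as $x$ moves toward any $y$ with $p(y,0)=1$. To turn this slope into an update, for $\kappa>0$ and $Z,Y\in\R^d$ put
\begin{equation}\label{eq:Q}
Q(Z,Y)=\bigl(1+\kappa^2(d+1-\|Z\|^2)\bigr)\ip ZY
+\kappa\bigl(\ip ZY^2-\|Z\|^2-\|Y\|^2+d\bigr).
\end{equation}
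For fixed $Z$, this is a quadratic in $Y$ with mean zero under $Y\sim\N(0,I)$.

\begin{lemma}\label{lem:drift}
Let $p$ be quasi-concave and non-decreasing in $s$, and let $p(y,0)=1$. Fix $m\in\R^d$ and an invertible matrix $A$. Let $Z\sim\N(0,I)$, $X=m+\kappa AZ$, $Y=A^{-1}(y-m)$ and $\omega=1+\kappa\ip ZY$. Then
\[
\E\bigl[F(X)\,Q(Z,Y)\,\one\{\omega>0\}\bigr]\ \ge\ \kappa\,\E\bigl[\max\{\omega,0\}\,\Delta(X)\bigr].
\]
\end{lemma}

So $Q$ favors every solution $y$ in expectation, while it is neutral on average over $\N(m,AA^\T)$. This suggests exponential weights. Set
\[
\kappa=\frac1{\sqrt d\,L^2},\qquad \eta=\frac{\kappa}{dL^3},\qquad \beta=e^{-L/2},\qquad N=d^3L^{10}.
\]

\begin{algo}[\textsc{Search}$(z,\gamma)$]\label{alg:search}
Start with $\pi=\N(z,I)$. Repeat the following steps $N$ times, and report failure if no success has been reported.
\begin{enumerate}
\item Write $\pi=\N(m,AA^\T)$. Draw $Z\sim\N(0,I)$ and, independently, $\ell$ uniformly from $[-L,L]$.
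\item Probe $(m+\kappa AZ,\,e^\ell)$ and call the outcome $\sigma$. If $\sigma=1$ and $e^\ell\le\gamma$, report success and stop.
\item With $\chi=\one\{\|Z\|^2\le4dL\}$, replace $\pi$ by the probability density proportional to
\[
\pi(y)\exp\Bigl(\eta\,\sigma\chi\,Q\bigl(Z,A^{-1}(y-m)\bigr)-\beta\|y-z\|^2\Bigr).
\]
\end{enumerate}
\end{algo}

In the coordinates $Y$, the new density is Gaussian with precision matrix $I-2\eta\kappa\sigma\chi(ZZ^\T-I)+2\beta A^\T A$. This matrix is positive definite because $8\eta\kappa dL<1$ for $L\ge2$.

\subsubsection{The Best Bid at a Given Acceptance Level}

Fix a level $q\in[0,q_0]$ and an accuracy $\eps\in(0,1]$. To \emph{test} a bid, propose it up to $n=\lceil 8L/\eps^2\rceil$ times. Let $R_j$ be the number of acceptances among the first $j$ proposals. The test stops and \emph{fails} as soon as
\begin{equation}\label{eq:test}
R_j<j(q-\eps/2)-L/\eps .
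\end{equation}
If this never happens, the test \emph{passes}. Stopping early limits the loss on bids that are rarely accepted.

\begin{algo}[\textsc{Push}$(b,q,\eps)$]\label{alg:push}
The input is a bid $b$ with $a(b)\ge q$. Put $z=(1-\eps)b+\eps b_0$ and $\gamma=\eps\rho$.
\begin{enumerate}
\item For a target benefit $v$, implement a probe at $(x,s)$ as follows. Let $b'=(x+sz)/(1+s)$. If
\begin{equation}\label{eq:allowed}
b'\in B\qquad\text{and}\qquad f(b')\ge\max\Bigl\{f(b)-\eps,\ v-\frac{2s}{1+s}\Bigr\},
\end{equation}
test $b'$, and return $1$ if the test passes and $0$ if it fails. Otherwise return $0$ without bidding.
\item Let $v_j=f(b)+j\eps$. Set $j_-=0$ and $j_+=\lceil1/\eps\rceil$, and store $b$.
\item While $j_+-j_->1$, let $j=\lfloor(j_-+j_+)/2\rfloor$ and run \textsc{Search}$(z,\gamma)$ with target $v_j$, up to $L$ times. If a run succeeds, store the bid of its last probe and set $j_-=j$. Otherwise set $j_+=j$.
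\item Return the bid stored last.
\end{enumerate}
\end{algo}

\subsubsection{NegFront Algorithm}

\begin{algo}[NegFront]\label{alg:front}
Let $L=\lceil C_0\log(4dT/\rho)\rceil$ and $\mathcal A_0=\{0\}$. In phase $k=0,1,2,\dots$, put $\eps=2^{-k}$ and proceed as follows, until $T$ bids have been made.
\begin{enumerate}
\item List the active levels $\mathcal A_k$ in decreasing order, $q_1>q_2>\cdots$. Starting from $\hat b_0=b_0$, compute $\hat b_i=\textsc{Push}(\hat b_{i-1},q_i,\eps)$. Give $q_i$ the score $q_if(\hat b_i)$.
\item Propose the bid $\hat b_i$ with the highest score $M/\eps^3$ times.
\item Keep the levels whose score is within $5\eps$ of the highest. For each kept level $q$, put $q$ in $\mathcal A_{k+1}$, and also $q+\eps/2$ if it is at most $q_0$.
\end{enumerate}
\end{algo}

Each probe needs $O(d^3)$ arithmetic operations, one membership query for $B$, and one evaluation of $f$. Phase $k$ makes at most $2^kM$ probes. The total number of operations is therefore polynomial in $d$, $T$ and $\log(1/\rho)$.

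\subsection{Theoretical Analysis of NegFront}

All proofs are in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:search}
Let $\gamma\in(0,1]$ and $L\ge C_0\log(2d/\gamma)$. Suppose that $p$ is quasi-concave and that
\begin{enumerate}
\item[(P1)] $p(x,s)=1$ whenever $s\ge\max\{1,\|x-z\|/\gamma\}$;
\item[(P2)] for some $y^*$ with $\|y^*-z\|\le1$, we have $p(y,0)=1$ for all $y\in\mathbb B(y^*,\gamma)$.
\end{enumerate}
Then \textsc{Search}$(z,\gamma)$ succeeds with probability at least $3/4$.
\end{lemma}

\begin{theorem}\label{thm:push}
Let Assumptions~\ref{ass:convex} and~\ref{ass:open} hold. Let $q\in[0,q_0]$, $a(b)\ge q$ and $L\ge C_0\log(2d/(\eps\rho))$. Then \textsc{Push}$(b,q,\eps)$ has the following properties.
\begin{enumerate}
\item[(a)] It makes at most $M/\eps^2$ bids.
\item[(b)] For every $j$ up to the number of bids made, its first $j$ bids earn at least $jq(f(b)-\eps)-M/\eps$.
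\item[(c)] With probability at least $1-e^{-L/2}$, its output $\hat b$ satisfies $a(\hat b)\ge q-\eps$ and $f(\hat b)\ge V(q)-3\eps$.
\end{enumerate}
\end{theorem}

A phase may have $1/\eps$ active levels. Charging a constant for each exploratory bid would cost $M/\eps^3$ and lead to regret of order $T^{3/4}$. Part (b), together with the order in which the levels are visited, reduces the cost of the whole phase to $O(M/\eps^2)$.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:convex} and~\ref{ass:open}, NegFront satisfies $\Reg(\tau)\le177\,d\,L^{14/3}\,\tau^{2/3}$ for every $\tau\le T$. In particular,
\[
\Reg(T)\le C\,d\,T^{2/3}\log^5(dT/\rho).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
For every sufficiently large $d$, there are a bid set, a linear benefit function and an opening bid, with $q_0=1$ and $\rho\ge c/\sqrt d$, for which the following hold. Call $a$ admissible if it satisfies Assumptions~\ref{ass:convex} and~\ref{ass:open}.
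\begin{enumerate}
\item[(a)] For every $T\le e^{cd}$ and every algorithm, some admissible $a$ gives $\Reg(T)\ge c\min\{T,\ d\,T^{2/3}\}$.
\item[(b)] Let $0<\eps\le1/8$ and $q=1/2+2\eps$. Suppose that for every admissible $a$, an algorithm outputs with probability at least $1/2$ a bid $\hat b$ with $a(\hat b)\ge q-\eps$ and $f(\hat b)\ge V(q)-3\eps$. Then it makes at least $c\,d^3/\eps^2$ bids in the worst case.
\end{enumerate}
\end{theorem}

Outside the range of part (a) we have $d=O(\log T)$. In that range the known one-issue bound suffices: every pricing strategy has regret $\Omega(T^{2/3})$ for some i.i.d.\ valuations in $[1/2,1]$ \citep{kleinberg2003,cesabianchi2019}. Adding $d-1$ irrelevant issues embeds this problem in ours, with $q_0=1$ and constant $\rho$. Hence, for all $d$ and $T$, the minimax regret over instances with $\rho\ge c/\sqrt d$ is
\[
\widetilde\Theta\bigl(\min\{T,\ d\,T^{2/3}\}\bigr).
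\]
The same rate holds if $\rho$ may be as small as any fixed inverse polynomial in $d$ and $T$. Finally, none of the structural assumptions can simply be dropped.

\begin{proposition}\label{prop:needed}
Let $d$ be a multiple of $4$, let $B=[0,1]^d$ up to scaling, and let $f(b)=\frac1d\sum_ib_i$. Measure regret against $\sup_bf(b)a(b)$. After any one of the following changes to the model with $q_0=1$, every algorithm has worst-case regret at least $\frac18\min\{T,2^{d/4-1}\}$:
\begin{enumerate}
\item[(i)] $a$ is non-increasing in each coordinate instead of quasi-concave;
\item[(ii)] only the bids in $\{0,1\}^d$ are available;
\item[(iii)] no opening bid is given.
\end{enumerate}
\end{proposition}

\section{Negotiation Tasks}

We describe what the results give for divisible versions of the three tasks studied by \citet{li2024}.

\subsection{Multi-issue Negotiation}

Suppose the counterpart scores $d$ continuous issues by a concave, $\Lambda$-Lipschitz utility, in which the issues may interact arbitrarily. Suppose the utility of an interior bid $b_0$ exceeds every possible reservation value by a margin $\mu$. Then Assumption~\ref{ass:open} holds with $q_0=1$ and $\rho=\min\{\mu/\Lambda,\operatorname{dist}(b_0,\partial B)\}$. A crude lower bound on this number is all that NegFront needs to know about the counterpart.

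\subsection{Resource Allocation}

Let $b\in[0,1]^n$ list shares of $n$ items, whose contexts form the rows of a matrix $\boldsymbol Y\in\R^{n\times d}$ of rank $d$. As in NegUCB, suppose that acceptance depends on $b$ only through $b\boldsymbol Y$. Suppose also that our two assumptions hold in this variable and that $f$ is continuous. The vectors $b\boldsymbol Y$ form a convex set, and $w\mapsto\max\{f(b):b\boldsymbol Y=w\}$ is concave on it. The regret is therefore $\widetilde O(d\,T^{2/3})$, and the number of items enters only through $\log(1/\rho)$.

\subsection{Trading}

Suppose $m$ counterparts arrive in an arbitrary order that is fixed in advance. Each has its own bid set, benefit function, preferences and opening bid. Run one copy of NegFront for each. Theorem~\ref{thm:upper} holds at every intermediate time, so by concavity of $\tau^{2/3}$ the total regret is $\widetilde O(d\,m^{1/3}T^{2/3})$.

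\section{Conclusion}

Against a counterpart with convex preferences, the minimax regret of negotiation is $\widetilde\Theta(\min\{T,d\,T^{2/3}\})$, and it is attained in polynomial time without a model of the counterpart's utility. We have not optimized the logarithmic factors. The lower bound uses one particular bid set, so special sets such as the cube may allow a smaller power of $d$. We also do not know whether the rate persists when reservation values are chosen adversarially.

\section*{Impact Statement}

This work is theoretical. Its counterpart answers each bid myopically and never leaves the negotiation. The guarantees do not cover a counterpart who rejects good bids in order to mislead the learner.

\appendix

\section{Proofs}\label{app:proofs}

Sections~\ref{app:drift} to~\ref{app:upper} prove the upper bounds. Sections~\ref{app:lower} and~\ref{app:needed} prove the lower bounds.

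\subsection{Proof of Lemma~\ref{lem:drift}}\label{app:drift}

\begin{proof}
Let $t\in(0,1]$ and $x_t=y+e^{-t}(x-y)$. The point $(x_t,e^{-t}s)$ lies on the segment from $(x,s)$ to $(y,0)$. Quasi-concavity therefore gives $p(x_t,e^{-t}s)\ge p(x,s)$. Hence
\begin{equation}\label{eq:slope}
F(x_t)\ge\frac1{2L}\int_{-L+t}^{L+t}p(x,e^\ell)\,d\ell\ge F(x)+t\Delta(x),
\end{equation}
where the second inequality uses monotonicity in $s$.

Let $\varphi$ be the standard Gaussian density. Put $G(u)=F(m+\kappa Au)$, $u^*=Y/\kappa$, $\omega(u)=1+\kappa\ip uY$ and $w(u)=\max\{\omega(u),0\}\varphi(u)$. Note that $m+\kappa Au^*=y$. Apply \eqref{eq:slope} at $x=m+\kappa Au$, multiply by $w(u)$ and integrate. After a change of variables in the term containing $x_t$, we obtain
\[
\int G(u)\,\frac{e^{dt}\,w\bigl(u^*+e^t(u-u^*)\bigr)-w(u)}{t}\,du\ \ge\ \E\bigl[\max\{\omega,0\}\Delta(X)\bigr].
\]
The function $w$ is Lipschitz and is differentiable off a hyperplane. Both $w$ and $\nabla w$ are bounded by a polynomial times $\varphi$, and $0\le G\le1$. By dominated convergence, as $t\to0$ the left side tends to
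\[
\int G(u)\bigl(d\cdot w(u)+\ip{\nabla w(u)}{u-u^*}\bigr)\,du .
\]
Where $\omega(u)<0$, the integrand vanishes. Where $\omega(u)>0$, we have $\nabla w=(\kappa Y-\omega u)\varphi$, and so
\[
\frac{\kappa\bigl(d\cdot w+\ip{\nabla w}{u-u^*}\bigr)}{\varphi}
=\omega\bigl(\ip uY-\kappa\|u\|^2+\kappa d\bigr)+\kappa^2\ip uY-\kappa\|Y\|^2=Q(u,Y).
\]
Multiplying the limiting inequality by $\kappa$ completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:search}}

\begin{proof}
We use repeatedly that $L$ is large and that $d$ and $1/\gamma$ are at most $e^{L/C_0}$. By (P1), $p(x,s)=1$ for large $s$. Quasi-concavity then makes $p$ non-decreasing in $s$, so $\Delta\ge0$.

Let $\nu=\N(y^*,e^{-2L}I)$ and $D=\KL(\nu\,\|\,\pi)$. Define the potential $\Psi=1+D$ before success, and $\Psi=0$ afterwards. Initially,
\[
\Psi=1+dL+\tfrac12\bigl(de^{-2L}+\|y^*-z\|^2-d\bigr)\le2dL .
\]
Put $\delta=\eta\kappa/(16L)=1/(16d^2L^8)$. We claim that whenever $0<\Psi\le16dL$, one iteration decreases $\Psi$ by at least $\delta$ in conditional expectation. Fix such a state $\pi=\N(m,AA^\T)$, and write $Y=A^{-1}(y-m)$. Let $D'$ be the divergence after the update, which we define even if the algorithm stops in this iteration.

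\medskip\noindent\emph{Step 1: the normalizing constant.}
We have $\E_\nu\|y-z\|^2\le2$. The definition of the update and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:update}
D'-D\le-\eta\sigma\chi\,\E_\nu Q(Z,Y)+2\beta
+\tfrac12\log\E_\pi e^{2\eta\sigma\chi Q(Z,Y)}+\tfrac12\log\E_\pi e^{-2\beta\|y-z\|^2}.
\end{equation}
Under $\pi$, the vector $Y$ is standard Gaussian. For a vector $g$ and a symmetric matrix $H$ with $\|H\|_{\rm op}\le1/4$,
\[
\log\E_\pi e^{\ip gY+Y^\T HY-\tr H}
=\tfrac12g^\T(I-2H)^{-1}g-\tfrac12\log\det(I-2H)-\tr H\le\|g\|^2+2\|H\|_F^2 .
\]
By \eqref{eq:Q}, $Q$ has this form with $g=(1+\kappa^2(d+1-\|Z\|^2))Z$ and $H=\kappa(ZZ^\T-I)$. When $\chi=1$, we have $\|g\|^2\le16dL$, $\|H\|_F^2\le\kappa^2(16d^2L^2+d)\le d$ and $\|2\eta H\|_{\rm op}\le1/4$. Applying the bound to $2\eta g$ and $2\eta H$ shows that the third term of \eqref{eq:update} is at most $36\eta^2dL=36\eta\kappa/L^2$.

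The fourth term is never positive. Call $\pi$ \emph{spread} if $\E_\pi\|y-z\|^2\ge1/\beta$. Every Gaussian vector satisfies $\E\|y-z\|^4\le3(\E\|y-z\|^2)^2$. So if $\pi$ is spread, the Paley--Zygmund inequality gives $\PP_\pi(2\beta\|y-z\|^2\ge1)\ge1/12$. In that case the fourth term is at most $\frac12\log\bigl(1-\frac{1-1/e}{12}\bigr)\le-1/40$.

\medskip\noindent\emph{Step 2: the gain at the target.}
Now let $y\sim\nu$ be independent of $Z$, and put $X=m+\kappa AZ$. The variational formula for the divergence gives
\[
\tfrac14\E_\nu\|Y\|^2\le D+\log\E_\pi e^{\|Y\|^2/4}=D+\tfrac d2\log2 ,
\]
so $\E_\nu\|Y\|^2\le66dL$. Consider the event
\[
\mathcal E=\{\|y-y^*\|>\gamma\}\cup\{\|Z\|^2>4dL\}\cup\{\kappa|\ip ZY|>1/2\}.
\]
Its first part has probability at most $de^{-2L}/\gamma^2\le e^{-L}$. Its second part has probability at most $2^{d/2}e^{-dL}\le2e^{-L}$. For the third part, $Y$ is Gaussian under $\nu$. By Gaussian concentration, $\|Y\|^2\le66dL(1+\sqrt{2L})^2\le198dL^2$ except with probability $e^{-L}$. Given such a $Y$, the variable $\kappa\ip ZY$ is a centered Gaussian with variance at most $198/L^2$. Its absolute value exceeds $1/2$ with probability at most $e^{-L}$. Thus $\PP(\mathcal E)\le5e^{-L}$.

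Since $|Q|\le Cd(1+\|Z\|)^3(1+\|Y\|)^2$, we have $(\E Q^2)^{1/2}\le Cd^4L$. By Cauchy--Schwarz, $\E[|Q|\one_{\mathcal E}]\le e^{-L/4}$. Moreover $\E[\sigma\mid Z]=F(X)$. By (P2), Lemma~\ref{lem:drift} applies to every $y\in\mathbb B(y^*,\gamma)$. Therefore
\begin{align*}
\E[\sigma\chi Q]
&\ge\E\bigl[F(X)\,Q\,\one\{\omega>0\}\,\one\{\|y-y^*\|\le\gamma\}\bigr]-e^{-L/4}\\
&\ge\kappa\,\E\bigl[\max\{\omega,0\}\,\Delta(X)\,\one\{\|y-y^*\|\le\gamma\}\bigr]-e^{-L/4}\\
&\ge\tfrac\kappa2\,\E\Delta(X)-2e^{-L/4}.
\end{align*}
The first line holds because $\chi$ and both indicators equal $1$ outside $\mathcal E$. The last line holds because $\omega\ge1/2$ outside $\mathcal E$ and $0\le\Delta\le1$.

For large $C_0$, the error terms satisfy $2\eta e^{-L/4}+2\beta+36\eta\kappa/L^2\le\delta$. The new potential satisfies $\Psi'\le1+D'-\one\{\text{success}\}$. Combining these facts with \eqref{eq:update},
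\begin{equation}\label{eq:potential}
\E[\Psi'-\Psi]\le\delta-\tfrac{\eta\kappa}2\,\E\Delta(X)-\tfrac1{40}\one\{\pi\text{ is spread}\}-\PP(\text{success in this iteration}).
\end{equation}

\medskip\noindent\emph{Step 3: three cases.}
If $\pi$ is spread, the claim follows from \eqref{eq:potential}.

Next suppose that $\E\,p(X,e^{1-L})\ge1/4$. The event $1-L\le\ell\le\log\gamma$ has probability at least $1/4$. By monotonicity in $s$, the iteration succeeds with probability at least $1/16$, and the claim follows again.

In the remaining case, $\E\|X-z\|^2\le\E_\pi\|y-z\|^2\le e^{L/2}$, because $\kappa\le1$. By Markov's inequality, $\|X-z\|\le\gamma e^L$ with probability at least $3/4$. So (P1) gives $\E\,p(X,e^L)\ge3/4$, and hence $\E\Delta(X)\ge1/(4L)$. The right side of \eqref{eq:potential} is then at most $\delta-\eta\kappa/(8L)=-\delta$. This proves the claim.

\medskip\noindent\emph{Step 4: stopping.}
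Let $\tau$ be the first iteration after which $\Psi=0$ or $\Psi>16dL$, capped at $N$. Optional stopping gives $\E\Psi_\tau+\delta\,\E\tau\le2dL$. Hence $\PP(\Psi_\tau>16dL)\le1/8$, and $\PP(\tau=N)\le2dL/(\delta N)=32/L\le1/8$. Outside these two events the search succeeds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:push}}

\begin{proof}
The binary search has at most $L$ steps, so there are at most $L^2N=d^3L^{12}$ tests. Each test makes at most $n\le9L/\eps^2$ bids. This proves (a).

If a test makes a $j$-th bid, then \eqref{eq:test} did not hold at $j-1$. Therefore
\[
R_j\ge(j-1)(q-\eps/2)-L/\eps\ge jq-7L/\eps .
\]
By \eqref{eq:allowed}, the tested bid has benefit at least $f(b)-\eps$. So these $j$ bids earn at least $jq(f(b)-\eps)-7L/\eps$. Summing over tests proves (b).

For (c), consider a test of a bid with acceptance probability $\alpha$. If $\alpha\ge q$, Hoeffding's lemma shows that $\exp(4\eps(j\alpha-R_j)-2j\eps^2)$ is a supermartingale. It exceeds $e^{4L}$ when \eqref{eq:test} holds, so by Ville's inequality the test fails with probability at most $e^{-4L}$. If $\alpha<q-\eps$, passing requires $R_n-n\alpha\ge3n\eps/8$. By Hoeffding's inequality, this has probability at most $e^{-L}$.

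Define the \emph{ideal} test to pass if $\alpha\ge q$, to fail if $\alpha<q-\eps$, and to agree with the actual test otherwise. Passing is an increasing event in the answers. So the pass probability $\psi(\alpha)$ of the ideal test is non-decreasing in $\alpha$. The runs with actual and with ideal tests coincide except with probability $d^3L^{12}e^{-L}$. We analyze the run with ideal tests.

For a target $v$, a probe has mean $p(x,s)=P\bigl(\frac{x+sz}{1+s},\frac s{1+s}\bigr)$, where
\[
P(b',\lambda)=\psi(a(b'))\quad\text{if }b'\in B\text{ and }f(b')\ge\max\{f(b)-\eps,\,v-2\lambda\},
\]
and $P=0$ otherwise. The condition defines a convex set of pairs $(b',\lambda)$, and $\psi\circ a$ is quasi-concave. Hence $P$ is quasi-concave. Preimages of convex sets under a linear-fractional map with positive denominator are convex. Hence $p$ is quasi-concave.

For any $\bar b\in B$ with $a(\bar b)\ge q$, Assumptions~\ref{ass:convex} and~\ref{ass:open} and the concavity of $f\ge0$ show that
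\begin{equation}\label{eq:ball}
\mathbb B\bigl((1-\eps)\bar b+\eps b_0,\ \gamma\bigr)\subseteq\{b'\in B:\ a(b')\ge q,\ f(b')\ge f(\bar b)-\eps\}.
\end{equation}
Suppose that a target $v=v_j$ satisfies $V(q)>v+\eps$. In particular, $v<1$. We check the hypotheses of Lemma~\ref{lem:search}.
\begin{itemize}
\item If $s\ge\max\{1,\|x-z\|/\gamma\}$, then $(x+sz)/(1+s)\in\mathbb B(z,\gamma)$ and $v-2s/(1+s)<0$. So \eqref{eq:ball} with $\bar b=b$ gives (P1).
\item Choose $\bar b$ with $a(\bar b)\ge q$ and $f(\bar b)\ge v+\eps$. Since $v\ge f(b)$ and $B$ has diameter at most $1$, \eqref{eq:ball} gives (P2) with $y^*=(1-\eps)\bar b+\eps b_0$.
\end{itemize}
Thus all $L$ runs for this target fail with probability at most $4^{-L}$. Consequently, except with probability $L4^{-L}$, the inequality $V(q)\le v_{j_+}+\eps$ holds throughout the binary search. It holds initially because $v_{j_+}\ge1$.

A successful run ends with a probe that has $s\le\gamma\le\eps/2$. Its bid has benefit at least $v-\eps$ by \eqref{eq:allowed}. It has acceptance probability at least $q-\eps$, because it passed an ideal test. So the stored bid always satisfies $a\ge q-\eps$ and $f\ge v_{j_-}-\eps$. At the end $j_+=j_-+1$, so $f(\hat b)\ge V(q)-3\eps$. The total failure probability is at most $d^3L^{12}e^{-L}+L4^{-L}\le e^{-L/2}$.
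\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
If $\tau\le M$, then $\Reg(\tau)\le\tau\le M^{1/3}\tau^{2/3}$. Otherwise, let $K\ge1$ be the largest integer with $M8^{K-1}<\tau$. Phase $k$ lasts at least $M8^k$ rounds, so the first $\tau$ rounds lie in phases $0,\dots,K$. For the analysis, let the algorithm complete these phases.

Since $2^K\le2T$, the condition on $L$ in Theorem~\ref{thm:push} holds in each of these phases. The active levels of phase $k$ are multiples of $\eps=2^{-k}$ in $[0,1)$. So there are at most $4T$ calls to \textsc{Push} in total. The first call of a phase has a valid input, because $a(b_0)\ge q_0$. If call $i-1$ satisfies the conclusion of Theorem~\ref{thm:push}(c), then $a(\hat b_{i-1})\ge q_{i-1}-\eps\ge q_i$, so call $i$ has a valid input too. Hence all calls satisfy that conclusion, except with probability $4Te^{-L/2}\le1/T$. The exceptional event contributes at most $1$ to the regret. We work outside it.

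\medskip\noindent\emph{Step 1: active levels are nearly optimal.}
Since $q_i\le\min\{a(\hat b_i),q_0\}+\eps$, every score is at most $\OPT+\eps$. Call a level $q$ \emph{optimal} in phase $k$ if the supremum of $q'V(q')$ over $[q,q+\eps]\cap[0,q_0]$ equals $\OPT$. For such a level, $\OPT\le qV(q)+\eps$. If it is active, its score is therefore at least $\OPT-4\eps$, and it is kept. One of the levels that it produces is optimal in the next phase. The level $0$ is optimal in phase $0$. By induction, the highest score in every phase is at least $\OPT-4\eps$.

It follows that the bid used in step 2 of NegFront has expected earnings at least $\OPT-5\eps$. It also follows that every kept level $q$ satisfies $qV(q-\eps)\ge\OPT-9\eps$. Now consider a phase $k\ge1$. Each active level $q$ comes from a level $q'\in\{q,q-\eps\}$ that was kept at accuracy $2\eps$. Hence
\begin{equation}\label{eq:active}
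qV(q-3\eps)\ge q'V(q'-2\eps)\ge\OPT-18\eps .
\end{equation}

\medskip\noindent\emph{Step 2: the cost of a phase.}
We count realized earnings $f(b_t)r_t$ in the rounds of \textsc{Push}, and conditional means $f(b_t)a(b_t)$ in the other rounds. The type of a round is determined before its answer, so this does not change the expected total.

The first call of a phase loses at most $1$ per round, so it costs at most $M/\eps^2$. For $i\ge2$, we have $f(\hat b_{i-1})\ge V(q_{i-1})-3\eps$. Together with \eqref{eq:active}, this gives
\[
\OPT-q_i\bigl(f(\hat b_{i-1})-\eps\bigr)\le g_i:=22\eps+V(q_i-3\eps)-V(q_{i-1}),
\]
where $g_i\ge0$. By parts (a) and (b) of Theorem~\ref{thm:push}, any initial part of call $i$ costs at most $g_iM/\eps^2+M/\eps$.

Let $V_i=V(q_i)$ for $1\le i\le|\mathcal A_k|$, and let $V_i=1$ for larger $i$. This is a non-decreasing sequence in $[0,1]$. Distinct levels are at least $\eps$ apart, so $V(q_i-3\eps)\le V_{i+3}$. Since $|\mathcal A_k|\le1/\eps$,
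\[
\sum_{i=2}^{|\mathcal A_k|}g_i\le22+\sum_{i\ge2}(V_{i+3}-V_{i-1})\le26 .
\]
Thus the calls of the phase cost at most $28M/\eps^2$ in total. Step 2 of NegFront costs at most $5\eps\cdot M/\eps^3$. So any initial part of phase $k$ costs at most $33M4^k$.

\medskip\noindent\emph{Step 3: summation.}
We have $4^K\le4(\tau/M)^{2/3}$. Therefore
\[
\Reg(\tau)\le1+44M4^K\le177M^{1/3}\tau^{2/3}=177\,d\,L^{14/3}\,\tau^{2/3}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsubsection{The Hard Instances}

Let $k=\lfloor(d-1)/2\rfloor$. A bid is $b=(x,y,v)\in\R^k\times\R^k\times\R$ with $\|x\|\le1$, $\|y\|\le3$ and $0\le v\le1$. Its benefit is $f(b)=v$. If $d$ is even, add a coordinate in $[-1,1]$ that affects neither $f$ nor the function $h$ below. Let $\alpha=(1000k)^{-1/2}$. The opening bid $b_0$ has $v=1/16$ and all other coordinates zero, and we put $B_0=\mathbb B(b_0,\alpha/4)$. Scaling by $1/7$ gives diameter at most $1$ and $\rho=\alpha/28$. We work in the unscaled coordinates.

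Draw $W\in\R^{k\times k}$ and $\theta\in\R^k$ with independent $\N(0,1/k)$ entries. Let $g(u)=\min\{1,\max\{0,2-u\}\}$. For a parameter $\zeta\in(0,1/4]$, define
\[
h(b)=g\Bigl(\max\Bigl\{\frac{\|Wx-y\|}{\alpha},\ 8\bigl(v-\ip\theta x\bigr)\Bigr\}\Bigr),\qquad
a(b)=\begin{cases}1,&b\in B_0,\\[2pt] \frac12+\zeta h(b),&b\notin B_0.\end{cases}
\]
The function $h$ is a non-increasing function of a convex function, so it is quasi-concave.

For large $k$, the event $\mathcal G=\{\|W\|_{\rm op}\le3,\ 7/8\le\|\theta\|\le2\}$ has probability at least $3/4$. On $\mathcal G$, every bid in $B_0$ satisfies $\|Wx-y\|\le\alpha$ and $v-\ip\theta x\le1/16+3\alpha/4\le1/8$. So $h=1$ on $B_0$, and $a$ is admissible. Also, on $\mathcal G$ the bid $(\theta/\|\theta\|,\,W\theta/\|\theta\|,\,1)$ has $h=1$. Bids in $B_0$ earn at most $1/8$. Hence $\OPT=1/2+\zeta$ and $V(1/2+\zeta)=1$.

Call a bid \emph{generous} if $v\le1/2$, and call it a \emph{hit} if $\ip\theta x>1/4$. A bid that is neither generous nor a hit has $a(b)=1/2$. On $\mathcal G$, a generous bid loses at least $1/4$ against $\OPT$, and every bid that is not a hit loses at least $\zeta$.

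\subsubsection{An Information Bound}

Let $n=\lfloor10^{-7}k^3/\zeta^2\rfloor$. Consider a deterministic algorithm interacting for finitely many rounds with an environment of the following kind. In each round, depending only on the history and the bid, one of two things happens. Either the answer is Bernoulli with mean $1/2+\zeta h(b_t)$, and we call the round \emph{informative}. Or the law of the answer does not depend on $(W,\theta)$.

\begin{lemma}\label{lem:info}
Let $k$ be large, and suppose that there are always at most $n$ informative rounds. Then any list of at most $e^{k/64}$ bids computed from the final history contains a hit with probability at most $1/4$.
\end{lemma}

\begin{proof}
Let $\Xi$ be the $(k+1)\times k$ matrix obtained by placing the row $\theta^\T$ below $W/\alpha$. Let $\F_t$ be the history after $t$ rounds, and let $\pi_t$ be the posterior density of $\Xi$. This density is a Gaussian density times a Lipschitz function that is bounded above and away from zero. That justifies the integration by parts below. Define
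\[
S_t=\nabla_\Xi\log\pi_t(\Xi),\qquad G_t=\E[S_t^\T S_t\mid\F_t]\in\R^{k\times k}.
\]
The prior gives $G_0=(k^2\alpha^2+k)I=1.001\,k\,I$.

\medskip\noindent\emph{Step 1: entering the tube.}
Condition on $\F_{t-1}$, and write $S=S_{t-1}$ and $G=G_{t-1}$. Fix $x\ne0$ and $y$, and let $\xi=(Wx-y)/\alpha$. We show that $G$ is invertible and that
\begin{equation}\label{eq:tube}
\PP(\|\xi\|\le2)\cdot x^\T G^{-1}x\le\frac8{(k-2)^2}.
\end{equation}
The argument follows the usual proof of Hardy's inequality. Let $S'$ consist of the first $k$ rows of $S$. Let $\Phi(\xi)=\xi/(4+\|\xi\|^2)$ and $\mu=\E[1/(4+\|\xi\|^2)]>0$. Then $\E\operatorname{div}\Phi(\xi)\ge(k-2)\mu$ and $\E\|\Phi(\xi)\|^2\le\mu$. For any $w$ with $\ip wx=1$, integration by parts and Cauchy--Schwarz give
\[
(k-2)\mu\le\E\operatorname{div}\Phi(\xi)=-\E\ip{S'w}{\Phi(\xi)}\le\sqrt{w^\T Gw}\,\sqrt\mu .
\]
Every $w\ne0$ arises for some $x$, so $G$ is positive definite. Now take $w=G^{-1}x/(x^\T G^{-1}x)$ and use $\PP(\|\xi\|\le2)\le8\mu$. This proves \eqref{eq:tube}.

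\medskip\noindent\emph{Step 2: growth of the determinant.}
If round $t$ is not informative, or if its bid has $x=0$, then $G_t=G_{t-1}$. Otherwise, $h(b_t)$ is an $8$-Lipschitz function of $\Xi x$ that vanishes when $\|\xi\|>2$. So almost everywhere $\nabla_\Xi h(b_t)=ux^\T$ for a vector $u$ with $\|u\|\le8\cdot\one\{\|\xi\|\le2\}$.

By Bayes' rule, $S_t-S_{t-1}$ is the gradient of the log-likelihood of $r_t$. It has mean zero given $\Xi$ and $\F_{t-1}$. The Bernoulli mean $\bar a=1/2+\zeta h(b_t)$ satisfies $\bar a(1-\bar a)\ge3/16$. Therefore
\[
\E[G_t\mid\F_{t-1}]=G_{t-1}+\E\Bigl[\frac{\zeta^2\|u\|^2}{\bar a(1-\bar a)}\Bigm|\F_{t-1}\Bigr]xx^\T
\preceq G_{t-1}+342\,\zeta^2\,\PP(\|\xi\|\le2\mid\F_{t-1})\,xx^\T .
\]
By concavity of $\log\det$ and \eqref{eq:tube}, an informative round increases $\log\det G_t$ by at most $2736\zeta^2/(k-2)^2$ in conditional expectation. Let $\F_*$ and $G_*$ be the final history and the final matrix. For large $k$,
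\[
\E\log\det G_*\le k\log k+\frac k{1000}+\frac{2736\,n\zeta^2}{(k-2)^2}\le k\log k+\frac k{500}.
\]

\medskip\noindent\emph{Step 3: information about $\theta$.}
We use Stam's inequality in matrix form \citep{dembo1991}: a density on $\R^k$ with finite second moment and Fisher information matrix $J$ has differential entropy at least $\frac k2\log(2\pi e)-\frac12\log\det J$.

The score of the marginal posterior of $\theta$ is a conditional expectation of the last row of the joint score. Its Fisher matrix therefore satisfies $J\preceq G_*$. The prior entropy of $\theta$ is $\frac k2\log(2\pi e/k)$. Hence the mutual information satisfies
\[
I(\theta;\F_*)\le\tfrac12\,\E\log\det G_*-\tfrac k2\log k\le k/1000 .
\]
If $\theta$ were independent of the history, each listed bid would be a hit with probability at most $e^{-k/32}$. The list would then contain a hit with probability at most $e^{-k/64}$. By data processing for the indicator of this event, its actual probability is at most
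\[
\frac{k/1000+\log2}{k/64}\le\frac14 .\qedhere
\]
\end{proof}

\subsubsection{Regret and Query Complexity}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By conditioning on the random seed, Lemma~\ref{lem:info} also applies to randomized algorithms.

(a) Let $T\le e^{k/64}$ and $\zeta=\frac14\min\{1,kT^{-1/3}\}$. Define a \emph{censored} environment. It answers the first $n$ generous bids according to $a$, and all other bids by fair coins. By Lemma~\ref{lem:info}, with probability at least $3/4$, none of the $T$ bids of the censored run is a hit.

Couple the censored run with the true run. Their bids agree up to and including the first one that is a hit or is the $(n+1)$-th generous bid. If the censored run has no hit, there are two possibilities. Either the true run makes at least $n+1$ generous bids, or it makes no hit in $T$ rounds. So with probability at least $1/2$, the event $\mathcal G$ holds and
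\[
\sum_{t=1}^T\bigl(\OPT-f(b_t)a(b_t)\bigr)\ge\min\Bigl\{\frac{n+1}4,\ \zeta T\Bigr\}\ge c\min\{T,\ d\,T^{2/3}\}.
\]
On $\mathcal G$, every term of the sum is non-negative. Averaging over $(W,\theta)\in\mathcal G$ yields an admissible instance with the claimed regret.

(b) Take $\zeta=2\eps$, so that $V(q)=1$ on $\mathcal G$. A correct output has $v\ge5/8$ and $a(\hat b)>1/2$, so it is a hit. The algorithm therefore outputs a hit with probability at least $\frac12\PP(\mathcal G)\ge3/8$. If it always made at most $n$ bids, Lemma~\ref{lem:info} would apply to the true environment and would bound this probability by $1/4$. So in the worst case it makes at least $n+1\ge c\,d^3/\eps^2$ bids.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:needed}}\label{app:needed}

\begin{proof}
Let $S$ be a uniformly random subset of $\{1,\dots,d\}$ of size $d/2$, with indicator vector $\one_S$. In each case, $a$ is the indicator function of a set that contains $\one_S$. So the best bid earns at least $1/2$.

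For (i), take the set $\{b\in B:\sum_ib_i\le d/4\}\cup\{b\in B:b\le\one_S\}$. Its first part contains a ball that does not depend on $S$. A fixed bid outside the first part has more than $d/4$ nonzero coordinates. It is therefore accepted with probability at most $2^{-d/4}$ over $S$.

For (ii), take the convex hull of the same set. The vertices of the cube are extreme points, so the hull contains no additional bids from $\{0,1\}^d$.

For (iii), take $\{b\in B:\|b-\one_S\|_\infty\le1/4\}$. These sets are disjoint for different $S$, so a fixed bid is accepted with probability at most $2^{-d/4}$.

Call a bid a \emph{discovery} if it is accepted and, in cases (i) and (ii), has $\sum_ib_i>d/4$. Until the first discovery, the answers do not depend on $S$, and each bid earns at most $1/4$. By a union bound, with probability at least $1/2$ there is no discovery in the first $\min\{T,2^{d/4-1}\}$ rounds. On that event, each of those rounds loses at least $1/4$.
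\end{proof}

\end{document}
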